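# Universal Portfolio Selection at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who merges the constant rebalanced portfolios of $N$ stocks by the Aggregating Algorithm has to choose a prior and a learning rate $\eta$. Vovk and Watkins bounded the resulting regret over $T$ trials by $\frac{N-1}{2\eta}\ln T+O(1)$, provided $\eta\le1$. We remove this proviso and prove that, for every $\eta>0$, the worst-case regret under the best prior is
$$\frac{N-1}{2\eta}\ln T+\Theta\big((\eta-1)^+\ln^NT\big)+O(1).$$
For $\eta>1$ the standard analysis gives only a bound linear in $T$. Our lower bound holds for all priors, including those that depend on $T$. We also show that the factor $1/\eta$, though unavoidable in the worst case, disappears in all non-degenerate markets with limiting frequencies once the prior is matched to the learning rate; this costs only an additive constant in the worst case. Finally, if the price relatives of any one day differ by a factor of at most $r$, the best worst-case regret at a fixed $\eta>1$ has exact order $\ln^{N-1}r\,\ln T$.

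## 1 INTRODUCTION

Cover [2] showed that an investor can do almost as well as the best constant rebalanced portfolio chosen in hindsight, whatever the market does. With the Dirichlet$(\frac12,\dots,\frac12)$ prior his algorithm has regret at most $\frac{N-1}2\ln T+O(1)$ (Cover and Ordentlich [3]), and no algorithm improves on this by more than a constant (Ordentlich and Cover [11]). Much of the later work concerns the cost of computation; see Zimmert et al. [16], Jézéquel et al. [7] and Jouanne et al. [8].

Vovk and Watkins [15] identified Cover's algorithm with the case $\eta=1$ of Vovk's Aggregating Algorithm (AA) [14]. Prompted by the experiments of Helmbold et al. [6], they studied other learning rates, and their Theorem 2 gives the bound $\frac{N-1}{2\eta}\ln T+O(1)$ for $\eta\le1$. They point out that their argument discards a gain when $\eta<1$, which leaves it unclear whether the factor $1/\eta$ is real. The later bound in [7, Proposition 2.1] has the same factor and the same restriction on $\eta$. For $\eta>1$ the game is not $\eta$-mixable, and the theory in [15] multiplies the loss of the comparator by $\eta$. The resulting regret bound is linear in $T$, and we know of no better one for the AA.

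This paper determines the dependence on the learning rate. In Section 3 we extend the theorem of Vovk and Watkins to all $\eta>0$, with the additional term $O((\eta-1)^+\ln^NT)$, and prove that no prior improves either term. In Section 4 we replace their coefficient $\frac{N-1}{2\eta}$ by $\frac{N-1}2$ for a wide class of markets, using a prior that keeps their worst-case guarantee. We also find there the exact order of the regret when daily price moves are bounded.

The work closest to our results for $\eta>1$ concerns a different algorithm, follow-the-regularized-leader with the logarithmic barrier. Its regret is $O(N\ln^NT)$ (see van Erven et al. [13] and the summary in [16]), and Zimmert et al. [16] proved a lower bound of order $2^N\ln T\ln\ln T$. We borrow two ideas from this work: covering the simplex by cells on a logarithmic scale, and steering the leader between prescribed points by small price moves. The AA raises further difficulties. The Dirichlet$(\frac12,\dots,\frac12)$ prior is not log-concave, so the weights may be split between distant cells. In the lower bound the prior is an arbitrary measure. Other borrowed tools are credited where they are used.

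## 2 THE AA IN COVER'S GAME

There are $N=d+1\ge2$ stocks, numbered $0,\dots,d$. A *portfolio* is a point of the simplex $\Gamma\subset\mathbb R^N$, an *outcome* is a non-zero vector $\omega\in[0,\infty)^N$, and a *market* is a sequence of outcomes. Let $\Omega_r$ be the set of outcomes with $\max_i\omega[i]\le r\min_i\omega[i]$. We write $\mathbf 1$ for the vector of ones and $e_i$ for the unit vectors.

The constant rebalanced portfolio $\gamma$ has loss
$$L_t(\gamma):=-\sum_{s=1}^t\ln(\gamma\cdot\omega_s).$$
Put $L_t^*:=\min_\Gamma L_t$; a minimizer is called a *leader*. An investor who uses the portfolios $\gamma_1,\gamma_2,\dots$ has *regret*
$$R_T:=-\sum_{t=1}^T\ln(\gamma_t\cdot\omega_t)-L_T^*.$$

**Algorithm 1** *Given $\eta>0$ and a probability distribution $P_0$ on $\Gamma$, $\mathrm{AA}(\eta,P_0)$ chooses*
$$\gamma_t:=\int\gamma\,P_{t-1}(d\gamma),$$
*where $P_t$ is the probability distribution proportional to $e^{-\eta L_t(\gamma)}P_0(d\gamma)$.*

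For $\eta\le1$ this is Algorithm 1 of [15]. For $\eta>1$ the AA admits several substitution functions, and we keep the average, which is admissible by [15, Subsection 7.3]. Rescaling an outcome changes neither the algorithm nor its regret.

Define
$$M_t:=-\frac1\eta\ln\int e^{-\eta(L_t-L_t^*)}dP_0,\qquad Y_t(\gamma):=\frac{\gamma\cdot\omega_t}{\gamma_t\cdot\omega_t},\qquad \delta_t:=\frac1\eta\ln\int Y_t^\eta\,dP_{t-1}.$$
These quantities are finite whenever we use them, because either the prior has a positive density or all outcomes have positive entries. Notice that
$$dP_t=e^{\eta M_t}e^{-\eta(L_t-L_t^*)}dP_0.\tag1$$
The next identity is a variant of the mixability gap decomposition (see, e.g., de Rooij et al. [4]).

**Lemma 1** *We have $R_T=M_T+\sum_{t=1}^T\delta_t$. Moreover, $\delta_t\le0$ if $\eta\le1$, and $\delta_t\ge0$ if $\eta\ge1$.*

(Indeed, $-\ln(\gamma_t\cdot\omega_t)-\delta_t=-\frac1\eta\ln\int(\gamma\cdot\omega_t)^\eta dP_{t-1}$, and these terms telescope to $L_T^*+M_T$. The signs follow from Jensen's inequality, since $Y_t$ has mean 1.)

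A *run* is a block of consecutive trials with the same outcome. Below $\eta=1$ a run yields only a bounded gain, however long it is.

**Lemma 2** *Let $\eta\le1$. For any prior, the sum of $\delta_t$ over a run with outcome in $\Omega_2$ is at least $-\lceil1/\eta\rceil\ln2$.*

Above $\eta=1$ the algorithm pays for every shift of its weights.

**Lemma 3** *Let $\eta\ge1$, let $\omega_t$ have positive entries, and let $f(\gamma)=F(\ln(\gamma\cdot\omega_t))$, where $F:\mathbb R\to[0,1]$ is 1-Lipschitz. For any prior,*
$$\delta_t\ge\frac{\eta-1}{5\eta^2}\left|\int f\,dP_t-\int f\,dP_{t-1}\right|.$$

The proofs are in Subsections 6.1 and 6.2.

## 3 ARBITRARY MARKETS

Fix an arbitrary integer $p\ge2$ and let $\eta\in[1/p,p]$. Except in Theorem 3 and its proof, the letters $c,C,T_0$ denote positive constants depending only on $N$ and $p$, which may change from line to line. Let $D_\alpha$ be the Dirichlet distribution with all parameters equal to $\alpha$, and put
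$$\alpha(\eta):=\tfrac12\min(\eta,1).$$

**Theorem 1** *Let $P_0$ be $D_{1/2}$ or $D_{\alpha(\eta)}$. For every market and every $T\ge1$, $\mathrm{AA}(\eta,P_0)$ satisfies*
$$R_T\le\frac{N-1}{2\eta}\ln T+C(\eta-1)^+\ln^NT+C.$$

For $\eta\le1$ this is the bound of [15]; the new case is $\eta>1$. The proof is in Subsection 6.4. The next theorem, proved in Subsection 6.5, shows that both terms are necessary.

**Theorem 2** *There is $r_0=r_0(N)$ such that, for all $T\ge T_0$, all $r\in[r_0,T]$ and every prior $P_0$, some market in $\Omega_r^T$ forces $\mathrm{AA}(\eta,P_0)$ to have*
$$R_T\ge\frac{N-1}{2\eta}\ln T+c(\eta-1)^+\ln^{N-1}r\,\ln T-C.$$
*If $\eta\le1$, a market of $N+1$ runs with outcomes in $\Omega_2$ suffices.*

Taking $r=T$ gives our main result.

**Corollary 1** *Uniformly in $\eta\in[1/p,p]$, as $T\to\infty$,*
$$\inf_{P_0}\ \sup_{\omega_1,\dots,\omega_T}R_T=\frac{N-1}{2\eta}\ln T+\Theta\big((\eta-1)^+\ln^NT\big)+O(1).$$

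In particular, a horizon-dependent learning rate $\eta_T\in[1/p,p]$ can bring the AA within a constant of the minimax regret if and only if
$$1-O(1/\ln T)\le\eta_T\le1+O(1/\ln^NT).$$

## 4 RESTRICTED MARKETS

The markets that force the factor $1/\eta$ are far from stationary. We now show that this factor can be removed when frequencies converge.

Scale the outcomes so that $\|\omega_t\|_\infty=1$. Call an infinite market *regular* if the empirical distributions of its outcomes converge weakly to some $Q$ and there is a portfolio $\gamma^*$, with support $S$, such that:

1. $\inf_t\gamma^*\cdot\omega_t>0$;
2. $\int\frac{\omega[i]}{\gamma^*\cdot\omega}\,Q(d\omega)$ equals 1 for $i\in S$ and is less than 1 for $i\notin S$;
3. the functions $\omega\mapsto\omega[i]$, $i\in S$, are linearly independent in $L^2(Q)$.

Conditions 2 and 3 say that $\gamma^*$ is a non-degenerate log-optimal portfolio for $Q$. Condition 1 is automatic if $S$ contains all stocks or all outcomes lie in some $\Omega_r$. For example, a stationary ergodic market in $\Omega_r$ with a non-degenerate log-optimal portfolio is almost surely regular.

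**Theorem 3** *In a regular market with $|S|=k+1$, for all $\eta,\alpha>0$, $\mathrm{AA}(\eta,D_\alpha)$ satisfies*
$$R_T=\left(\frac k2+\frac\alpha\eta(N-1-k)+o(1)\right)\ln T.$$
*Hence, at every learning rate, $\mathrm{AA}(\eta,D_{\alpha(\eta)})$ has $R_T\le\big(\frac{N-1}2+o(1)\big)\ln T$ in every regular market.*

Thus, for $\eta<1$, the prior $D_{\eta/2}$ retains the guarantee of [15] in all markets and improves it by the factor $\eta$ in regular ones. The change of prior is needed, since $D_{1/2}$ incurs the full coefficient $\frac{N-1}{2\eta}$ when $k=0$.

The proof (Subsection 6.6) uses Laplace's method, which Cover [2] applied at $\eta=1$. McLatchie et al. [10] study a related insensitivity of predictions to the learning rate in statistical models.

Our last result assumes only that daily moves are bounded. It is proved in Subsection 6.7.

**Theorem 4** *Let $1\le\eta\le p$ and $2\le r\le T$. In every market in $\Omega_r^T$, $\mathrm{AA}(\eta,D_1)$ satisfies*
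$$R_T\le\frac{N-1}\eta\ln T+C(\eta-1)\ln^{N-1}r\,\ln T+C.$$

By Theorems 2 and 4, for fixed $\eta>1$ and $r_0\le r\le T$, the worst-case regret in $\Omega_r^T$ under the best prior is $\Theta(\ln^{N-1}r\,\ln T)$.

## 5 DISCUSSION

In the worst case, a learning rate below 1 costs exactly the factor $1/\eta$, and a fixed learning rate above 1 costs a factor of order $\ln^{N-1}T$. In regular markets neither cost appears if the prior is chosen well. The minimax regret over all algorithms is of course still that of [11].

Several questions remain. We have not found the constant in front of $(\eta-1)\ln^NT$, and our bounds are not sharp in their dependence on $N$ or as $\eta\to\infty$. For $\eta>1$ the lower bound concerns the averaging substitution function only. Finally, the proof of Theorem 4 relies on log-concavity, and we do not know whether $D_{1/2}$ has logarithmic regret in bounded markets when $\eta>1$.

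## 6 PROOFS

### 6.1 PROOF OF LEMMA 2

Let $P$ be the distribution of weights at the start of the run, $\omega$ its outcome and $n$ its length. The function $\psi(s):=\ln\int(\gamma\cdot\omega)^sdP$ is convex, and the values of $\psi'$ lie in an interval of length $\ln2$. Put $l:=\lceil1/\eta\rceil$. At trial $j+1$ of the run,
$$\delta=\frac{\psi(j\eta+\eta)-\psi(j\eta)}\eta-\big(\psi(j\eta+1)-\psi(j\eta)\big)\ge\psi'(j\eta)-\psi'((j+l)\eta).$$
Summing the right-hand side over $j=0,\dots,n-1$ gives
$$\sum_{j=0}^{l-1}\big(\psi'(j\eta)-\psi'((n+j)\eta)\big)\ge-l\ln2.$$

### 6.2 PROOF OF LEMMA 3

Let $E$ denote expectation under $P_{t-1}$. Put $\theta:=1/\eta$ and $Z:=dP_t/dP_{t-1}=Y_t^\eta e^{-\eta\delta_t}$, so that $EZ=1$ and $EZ^\theta=e^{-\delta_t}$. We use the refined Young inequality of Kittaneh and Manasrah [9]:
$$1-\theta+\theta Z-Z^\theta\ge\min(\theta,1-\theta)(\sqrt Z-1)^2.$$
(This is the weighted AM–GM inequality for $1,\sqrt Z$ if $\theta\le\frac12$, and for $\sqrt Z,Z$ otherwise.) It gives
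$$\delta_t\ge1-EZ^\theta\ge\frac{\eta-1}{\eta^2}E(\sqrt Z-1)^2.$$
Since $\ln(\gamma\cdot\omega_t)=b+\theta\ln Z$ for a constant $b$,
$$|f-F(b)|\le\min(|\ln Z|,1)\le5\tanh\frac{|\ln Z|}4=5\,\frac{|\sqrt Z-1|}{\sqrt Z+1}.$$
Hence $|E(Z-1)f|=|E(Z-1)(f-F(b))|\le5E(\sqrt Z-1)^2$, and the lemma follows.

### 6.3 TOOLS FOR THE UPPER BOUNDS

In the proofs of Theorems 1, 3 and 4 we assume $\|\omega_t\|_\infty=1$.

Cover and Ordentlich [3, Theorems 1 and 2] proved that, in every market, $\int e^{-(L_t-L_t^*)}dP_0$ is at least $(t+1)^{-d}$ for $P_0=D_1$ and at least $\frac12(t+1)^{-d/2}$ for $P_0=D_{1/2}$. Apply this to the market with every outcome repeated $p$ times. Since $\eta\le p$ and $D_{\alpha(\eta)}\ge cD_{1/2}$, we obtain for $t\le T$
$$e^{\eta M_t}\le\begin{cases}CT^{d/2}&\text{if }P_0=D_{1/2}\text{ or }D_{\alpha(\eta)},\\ CT^d&\text{if }P_0=D_1.\end{cases}\tag2$$

The function $s\mapsto\ln\int Y_t^s\,dP_{t-1}$ is convex, vanishes at 1 and is non-negative for $s\ge1$. Therefore, for $1\le\eta\le p$,
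$$\delta_t\le(\eta-1)\Delta_t,\qquad\text{where }\Delta_t:=\ln\int Y_t^p\,dP_{t-1}.\tag3$$

The *rounding* $\langle v\rangle$ of a non-negative vector $v$ is obtained by rounding each positive entry down to a power of 2. We will use the following count, in which $\beta\ge2$.

**(R)** The vectors in $[0,2]^N$ with exactly $j$ positive entries, all at least $1/\beta$ and one at least $1/N$, have at most $C\ln^{j-1}\beta$ different roundings.

The next lemma is the standard determinant argument (see, e.g., Hazan et al. [5]).

**Lemma 4** *If $g_1,\dots,g_n\in\mathbb R^N$ have norms at most $G$, there are $\tau_t\ge0$ with $\sum_t\tau_t\le N\ln(1+nG^2)$ such that, for all $t$ and $v$,*
$$(v\cdot g_t)^2\le\tau_t\Big(\|v\|^2+\sum_{s\le t}(v\cdot g_s)^2\Big).$$

*Proof.* Put $V_t:=I+\sum_{s\le t}g_sg_s^\top$ and $\tau_t:=g_t^\top V_t^{-1}g_t$. The displayed inequality is Cauchy–Schwarz. The bound on the sum follows from $\tau_t=1-\det V_{t-1}/\det V_t\le\ln(\det V_t/\det V_{t-1})$. ∎

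For portfolios $a,b$ with positive entries, put
$$z_s=z_s(a,b):=\ln\frac{a\cdot\omega_s}{b\cdot\omega_s},\qquad a':=\frac{3a+b}4,\qquad b':=\frac{a+3b}4.$$

**Lemma 5** *Let $\eta\ge1$ and let $P_0$ have density $\varphi$. If $\varphi(a')\varphi(b')\ge\epsilon\varphi(a)\varphi(b)$ on a measurable set $\mathcal E$ of pairs, then*
$$\iint_{\mathcal E}\sum_{s<t}z_s^2\;P_{t-1}(da)P_{t-1}(db)\le2^{d+3}/\epsilon.$$

*Proof.* For every $s$,
$$\frac{(a'\cdot\omega_s)(b'\cdot\omega_s)}{(a\cdot\omega_s)(b\cdot\omega_s)}=1+\tfrac38(\cosh z_s-1)\ge1+\tfrac3{16}z_s^2.$$
So on $\mathcal E$ the density $\rho$ of $P_{t-1}$ satisfies
$$\rho(a')\rho(b')\ge\tfrac{3\epsilon}{16}\,\rho(a)\rho(b)\sum_{s<t}z_s^2.$$
The map $(a,b)\mapsto(a',b')$ is an injection of $\Gamma^2$ into itself with Jacobian $2^{-d}$. Hence the left-hand side has integral at most $2^d$. ∎

### 6.4 PROOF OF THEOREM 1

For $\eta\le1$ the theorem follows from Lemma 1 and (2). Let $\eta>1$, so that $P_0=D_{1/2}$, and put $\Lambda:=\ln T$. By Lemma 1, (2) and (3), it suffices to prove
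$$\sum_{t\le T}\Delta_t\le C\Lambda^N+C.\tag4$$

**Reduction to pairs.** The coordinates of $D_{1/2}$ have the Beta$(\frac12,\frac d2)$ distribution, so (1) and (2) give
$$P_{t-1}\{\min_i\gamma[i]<\epsilon\}\le CT^{d/2}\sqrt\epsilon.\tag5$$
Choosing $\epsilon$ to make the right-hand side $\frac12$, we get $\gamma_t\cdot\omega_t\ge cT^{-d}$ and thus $Y_t\le CT^d$. This proves (4) for bounded $T$, so assume $T\ge T_0$.

Put $A:=(2p+1)d+2$ and
$$G_t:=\{\gamma:\ \min_i\gamma[i]\ge T^{-A},\ \ L_{t-1}(\gamma)\le L_{t-1}^*+A\Lambda\}.$$
By (1), (2) and (5), $P_{t-1}(\Gamma\setminus G_t)\le CT^{-pd-1}$. The complement of $G_t$ therefore contributes at most $C/T$ to $\int Y_t^p\,dP_{t-1}$. Jensen's inequality on $G_t$ gives
$$(\gamma_t\cdot\omega_t)^{-p}\le P_{t-1}(G_t)^{-p-1}\int_{G_t}(b\cdot\omega_t)^{-p}P_{t-1}(db).$$
Using the symmetry between $a$ and $b$, we obtain
$$e^{\Delta_t}\le\Big(1+\frac CT\Big)\iint_{G_t^2}\cosh(pz_t)\,P_{t-1}(da)P_{t-1}(db)+\frac CT.$$

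Put $\kappa:=Ne^6$. Call a pair in $G_t^2$ *near* if $\kappa^{-1}\le a[i]/b[i]\le\kappa$ for all $i$, and *far* otherwise. On near pairs, $|z_s|\le\ln\kappa$ for all $s$. Let $I_t$ be the integral of $z_t^2$ over the near pairs.

If far pairs exist, choose one, $(a_t,b_t)$, for which $\zeta_t:=|z_t(a_t,b_t)|$ is at least half the supremum of $|z_t|$ over far pairs. Otherwise put $\zeta_t:=0$. The double integral above is at most $\cosh(2p\zeta_t)+CI_t$, so
$$\Delta_t\le CI_t+C\min(\zeta_t^2,\zeta_t)+C/T.\tag6$$

**Near pairs.** By (R), the portfolios in $\bigcup_tG_t$ have at most $C\Lambda^d$ roundings $u$. For each $u$, apply Lemma 4 to $g_s:=\omega_s/(u\cdot\omega_s)$, $s\le T$. These vectors have norms at most $CT^A$, so we obtain numbers $\tau_t(u)$ with $\sum_t\tau_t(u)\le C\Lambda$. We have
$$(a-b)\cdot g_s=(e^{z_s}-1)\frac{b\cdot\omega_s}{u\cdot\omega_s}.\tag7$$
If $(a,b)$ is near and $u=\langle b\rangle$, the absolute value of (7) lies between $c|z_s|$ and $C|z_s|$. Hence
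$$z_t^2\le C\Big(\sum_u\tau_t(u)\Big)\Big(1+\sum_{s<t}z_s^2\Big).$$
Lemma 5 applies to the near pairs with $\epsilon=\kappa^{-N}$, because $a'\le\kappa a$ and $b'\le\kappa b$ entrywise. Thus $I_t\le C\sum_u\tau_t(u)$, and
$$\sum_tI_t\le C\Lambda^{d+1}.\tag8$$

**Dividing the far pairs into classes.** For $a,b\in G_t$,
$$\sum_{s<t}\ln\cosh\frac{z_s}2=\frac{L_{t-1}(a)+L_{t-1}(b)}2-L_{t-1}\Big(\frac{a+b}2\Big)\le A\Lambda.$$
We use a pigeonhole device of Russo and Van Roy [12]. Start with $\lceil A\Lambda/\ln\cosh\frac12\rceil$ empty classes, and process the trials with $\zeta_t>0$ in order. Put $t$ in a class whose current members $s$ satisfy
$$\sum_s\ln\cosh\frac{z_s(a_t,b_t)}2\le\ln\cosh\frac12.$$
Such a class exists by the preceding inequality. Each of these $z_s$ lies in $[-1,1]$, where $\ln\cosh\frac z2\ge z^2\ln\cosh\frac12$. Therefore
$$\sum_{s<t,\ s\text{ in the class of }t}z_s(a_t,b_t)^2\le1.\tag9$$
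There are at most $C\Lambda$ classes. By (6) and (8), it remains to show that the sum of $\min(\zeta_t^2,\zeta_t)$ over one class is at most $C\Lambda^d$. Fix a class. Notice that (9) is unaffected by exchanging $a_t$ and $b_t$.

**Trials with $\zeta_t<6$.** Order the pair so that $a_t[i]>\kappa b_t[i]$ for some $i$. Let $u_t$ be $\langle b_t\rangle$ with entry $i$ replaced by zero. Since $b_t[i]<1/N$, the largest entry survives. By (R), $u_t$ takes at most $C\Lambda^{d-1}$ values.

For every $s\le t$ in the class we have $|z_s(a_t,b_t)|\le6$, and so
$$b_t[i]\,\omega_s[i]\le\frac{a_t\cdot\omega_s}\kappa\le\frac{b_t\cdot\omega_s}2.$$
Consequently $\frac14\,b_t\cdot\omega_s\le u_t\cdot\omega_s\le b_t\cdot\omega_s$.

Group these trials by the value $u$ of $u_t$. Within a group, apply Lemma 4 to the vectors $\omega_s/(u\cdot\omega_s)$, whose norms are at most $CT^A$. Taking $v=a_t-b_t$ and using (7) and (9), we get $\zeta_t^2\le C\tau_t$. Each group thus contributes at most $C\Lambda$, and all groups together at most $C\Lambda^d$.

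**Trials with $\zeta_t\ge6$.** Order the pair so that $z_t(a_t,b_t)=\zeta_t$. For each integer $k\in[6,\zeta_t]$, put $v:=e^{-k}a_t$ and $w:=v+b_t$, and give $(t,k)$ the *label* $(u,\mathcal I)$, where
$$u:=\langle w\rangle,\qquad\mathcal I:=\{i:v[i]\ge w[i]/4\}.$$
By (R) there are at most $C\Lambda^d$ labels. A label determines the function
$$\sigma(\omega):=\frac{\sum_{i\in\mathcal I}u[i]\,\omega[i]}{u\cdot\omega}.$$

Since $k\le\zeta_t$, we have $v\cdot\omega_t\ge\frac12w\cdot\omega_t$. The entries outside $\mathcal I$ contribute at most $\frac14w\cdot\omega_t$ to $v\cdot\omega_t$, so $\sigma(\omega_t)\ge\frac18$. For an earlier trial $s$ of the class, (9) gives $v\cdot\omega_s\le e^{1-k}w\cdot\omega_s$, so $\sigma(\omega_s)\le8e^{-5}<\frac18$. Hence two different trials of the class never share a label.

For a fixed $t$, some $i$ has $a_t[i]\ge e^{\zeta_t}b_t[i]$. For this $i$ and all our $k$,
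$$e^{-k}a_t[i]\le w[i]\le2e^{-k}a_t[i].$$
As $e^2>4$, at most two values of $k$ share a label. There are $\lfloor\zeta_t\rfloor-5\ge\zeta_t/7$ values of $k$. The sum of $\zeta_t$ over these trials is therefore at most 14 times the number of labels, which is at most $C\Lambda^d$. This proves (4).

### 6.5 PROOF OF THEOREM 2

**Steering.** Put $\phi(u):=u-1-\ln u\ge0$. Define the *score* at a portfolio $x$ with positive entries by
$$U_t(x):=\sum_{s\le t}\Big(\frac{\omega_s}{x\cdot\omega_s}-\mathbf1\Big).$$
Every summand is orthogonal to $x$. If $U_t(x)=0$, then for all $\gamma$
$$L_t(\gamma)-L_t(x)=\sum_{s\le t}\phi\Big(\frac{\gamma\cdot\omega_s}{x\cdot\omega_s}\Big),\tag{10}$$
so $x$ is a leader.

A *steering run* of length $m$ towards $x$ consists of $m$ copies of $\mathbf1-U_t(x)/m$. It results in $U_{t+m}(x)=0$. If $\|U_t(x)\|_\infty\le m/3$, its outcome belongs to $\Omega_2$.

**The closing runs.** Put $\epsilon:=1/(12N(N+1))$. We claim that any market of length at most $\epsilon T$ can be extended to length $T$, by $N+1$ runs with outcomes in $\Omega_2$, so that
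$$M_T\ge\frac d{2\eta}\ln T-C.\tag{11}$$

Append $\lfloor\epsilon T\rfloor$ copies of $\mathbf1+e_i$ for each $i$, reaching a time $t\le T/(12N)$. If all entries of $x$ are at least $1/(2N)$, then $\|U_t(x)\|_\infty\le2Nt\le(T-t)/3$. We may therefore fill the remaining trials with a steering run towards $x$. By (10),
$$L_T(\gamma)-L_T^*\ge\lfloor\epsilon T\rfloor\sum_i\phi\Big(\frac{1+\gamma[i]}{1+x[i]}\Big)\ge cT\|\gamma-x\|^2.$$
Thus $e^{-\eta M_T}\le\int e^{-c\eta T\|\gamma-x\|^2}P_0(d\gamma)$. By Fubini's theorem, the uniform average of the right-hand side over the permitted $x$ is at most $CT^{-d/2}$. Hence some $x$ gives (11).

For $\eta\le1$, apply the claim to the empty market and use Lemmas 1 and 2. From now on let $\eta>1$. We construct a short initial segment on which $\sum_t\delta_t$ is large.

**The initial segment.** Choose an integer $\mu\ge2N$, depending only on $N$, such that
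$$\sum_{z\in\mathbb Z^N\setminus\{0\}}\mu^{-\|z\|_1}=\Big(\frac{\mu+1}{\mu-1}\Big)^N-1\le\frac1{20N^2}.\tag{12}$$
Put $r_0:=h:=\mu^d$ and
$$n_0:=\lceil T^{1/20}\rceil,\qquad J:=\lfloor\log_\mu T^{1/20}\rfloor,\qquad K:=\lfloor\log_h\min(r,T^{1/20})\rfloor.$$
For $T\ge T_0$ we have $J\ge c\ln T$ and $K\ge c\ln r$. For $k\in\{1,\dots,K\}^d$ let
$$\omega^k:=(1,h^{-k_1},\dots,h^{-k_d}),$$
and let $x^k$ be the portfolio proportional to $(1,h^{k_1},\dots,h^{k_d})$.

The segment consists of *stages* $(j,k)$ with $0\le j\le J$, arranged so that $j$ is non-decreasing. Stage $(j,k)$ is a steering run of length $m$ towards $x^k$, followed by a *main run* of
$$n(j,k):=n_0\,\mu^{\,j+dK-k_1-\dots-k_d}$$
copies of $\omega^k$. To define $m$, let $\nu$ be the total length of the main runs, and put
$$V:=5h^K\nu,\qquad m:=9\nu V^2.$$
Summing geometric series gives $\nu\le n_0\mu^Jh^K\le2T^{3/20}$. There are at most $\nu$ stages, so the segment has length at most $\nu+\nu m=O(T^{7/10})$. This is at most $\epsilon T$ for $T\ge T_0$.

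We check by induction that every steering outcome $\mathbf1-u/m$ has $\|u\|_\infty\le V$. At any time and any $x$, the main runs contribute to the score a vector of sup-norm at most $h^K\nu$. This settles the first stage.

Let $W(x)$ be the contribution of the steering runs made so far. A run with outcome $\mathbf1-u/m$ contributes
$$\frac{(x\cdot u)\mathbf1-u}{1-x\cdot u/m},$$
which is within $3V^2/m=1/(3\nu)$ of $(x\cdot u)\mathbf1-u$ in sup-norm. So for any $x,x'$, the vector $W(x)-W(x')$ is within $\frac23$ of a multiple of $\mathbf1$.

Take $x'$ to be the target of the latest steering run. The score at $x'$ vanished at the end of that run, so $\|W(x')\|_\infty\le h^K\nu$. Any two entries of $W(x)$ therefore differ by at most $2h^K\nu+2$. Since $x\cdot W(x)=0$, this number also bounds $\|W(x)\|_\infty$. The next steering vector thus has sup-norm at most $3h^K\nu+2\le V$, which completes the induction. In particular, all outcomes of the segment lie in $\Omega_r$.

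**Each main run with $j\ge1$ moves the leaders.** Put $B:=n_0/400$, and call $\gamma$ an *almost leader* at time $t$ if $L_t(\gamma)\le L_t^*+B$. Fix a stage $(j,k)$ with $j\ge1$, whose main run occupies trials $t+1,\dots,t+n$. Write
$$x:=x^k,\qquad\xi(\gamma):=\ln\frac{\gamma\cdot\omega^k}{x\cdot\omega^k}.$$
We claim that
$$\begin{aligned}&\xi\le0.1\text{ for all almost leaders at time }t,\\&\xi\ge0.3\text{ for all almost leaders at time }t+n.\end{aligned}\tag{13}$$

Stage $(j-1,k)$ contained at least $n_0$ copies of $\omega^k$. By (10), an almost leader at time $t$ has $\phi(e^\xi)\le1/400<\phi(e^{0.1})$. This gives the first assertion.

For the second, consider $y:=x+Nx[0](e_0-x)$. It is a portfolio because $Nx[0]\le N/\mu\le\frac12$. For a main outcome $\omega^l$,
$$\frac{y\cdot\omega^l}{x\cdot\omega^l}=1+N(q_l-x[0]),\qquad q_l:=\frac{x[0]}{x\cdot\omega^l}=\frac1{1+\sum_{i=1}^dh^{k_i-l_i}}.$$
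Since $q_k=1/N$, we have $\xi(y)\ge\ln\frac32$. Moreover,
$$x[0]\le q_l\le h^{-\max_i(k_i-l_i)^+}\le\mu^{-\sum_i(k_i-l_i)^+}.$$

We bound $L_t(y)-L_t^*$ by (10), using $\phi(u)\le(u-1)^2$ for $u\ge\frac12$. The main run of an earlier stage $(j',l)$ contributes at most
$$n(j',l)\,N^2q_l^2\le nN^2\mu^{-(j-j')-\|k-l\|_1}.$$
By (12), these contributions total at most $n/20$. Each steering trial contributes at most $(3V/m)^2$, and there are at most $\nu m$ such trials, so they total at most 1. Hence $L_t(y)\le L_t^*+n/20+1$.

An almost leader $\gamma$ at time $t+n$ satisfies $L_{t+n}(\gamma)\le L_{t+n}(y)+B$. It follows that
$$n\xi(\gamma)\ge n\xi(y)+L_t(\gamma)-L_t(y)-B\ge n\ln\tfrac32-\tfrac n{20}-1-\tfrac n{400}\ge0.3\,n,$$
since $n\ge n_0\ge20$ for $T\ge T_0$. This proves (13).

**Conclusion.** Suppose first that $M_t>B/2$ at some time $t$ of the segment. Replace all outcomes after time $t$ by $\mathbf1$, up to time $T$. By Lemma 1, $R_T=R_t>T^{1/20}/800$, which exceeds the required bound for $T\ge T_0$.

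Otherwise, by (1), at every time $t$ of the segment the almost leaders have $P_t$-probability at least $1-e^{-B/2}\ge\frac34$. For a stage with $j\ge1$, let $f$ be $\xi$ truncated to $[0.1,0.3]$. By (13), the mean of $f$ rises from at most $0.15$ to at least $0.25$ during the main run. By Lemma 3, the sum of $\delta_t$ over this run is at least $(\eta-1)/(50\eta^2)$.

There are $JK^d\ge c\ln^dr\,\ln T$ such runs, and all other $\delta_t$ are non-negative. Append the closing runs. Lemma 1 and (11) now give the theorem.

### 6.6 PROOF OF THEOREM 3

Here constants may depend on the market, $\eta$ and $\alpha$. Assume $S=\{0,\dots,k\}$, and use the coordinates
$$u=(\gamma[1],\dots,\gamma[k]),\qquad y=(\gamma[k+1],\dots,\gamma[d]),$$
so that $\gamma^*=(u^*,0)$. Either block may be empty. Put
$$g(\omega):=\Big(\frac{\omega[i]-\omega[0]}{\gamma^*\cdot\omega}\Big)_{i=1}^k,\qquad H:=\int gg^\top dQ.$$
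The matrix $H$ is positive definite by condition 3.

By condition 1, the returns $\gamma\cdot\omega_t$ are bounded away from zero on a small box $\mathcal U\subset\Gamma$ around $\gamma^*$. On $\mathcal U$, weak convergence and equicontinuity show that $L_t/t$ converges uniformly, with its first two derivatives, to $-\int\ln(\gamma\cdot\omega)\,dQ$. At $\gamma^*$ this limit has $u$-Hessian $H$. By condition 2, its $u$-gradient there is zero and its $y$-gradient $\lambda$ has positive entries.

Shrink $\mathcal U$ so that, for large $t$, the $u$-Hessian of $L_t/t$ is at least $cI$ on $\mathcal U$ and its $y$-derivatives are at least $c$. Then the minimizer on $\mathcal U$ is $(u_t,0)$ with $u_t\to u^*$, and by convexity it is the leader. Moreover,
$$L_t-L_t^*\ge ct\big(\|u-u_t\|^2+\|y\|_1\big)\quad\text{on }\mathcal U,$$
and, again by convexity, $L_t-L_t^*\ge ct$ outside $\mathcal U$.

Substitute $u=u_t+v/\sqrt t$ and $y=w/t$. Pointwise, $L_t-L_t^*\to\frac12v^\top Hv+\lambda\cdot w$. On $\mathcal U$ the prior density is $\prod_iy_i^{\alpha-1}$ times a positive continuous function. Dominated convergence therefore gives
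$$\eta M_t=\Big(\frac k2+\alpha(d-k)\Big)\ln t+O(1).\tag{14}$$
It also shows that under $P_t$ the pair $(v,w)$ converges in distribution, with all its moments. The limit law of $v$ is normal with mean zero and covariance $(\eta H)^{-1}$.

Hence $\gamma_t\to\gamma^*$, the functions $Y_t$ are uniformly bounded, and under $P_{t-1}$
$$E(Y_t-1)^2=\frac{g(\omega_t)^\top H^{-1}g(\omega_t)+o(1)}{\eta t},\qquad E|Y_t-1|^3=O(t^{-3/2}).$$
Expanding $Y_t^\eta$ to second order around 1, we find
$$\delta_t=\frac{\eta-1}{2\eta t}\,g(\omega_t)^\top H^{-1}g(\omega_t)+o(1/t).$$
The averages of $g(\omega_t)^\top H^{-1}g(\omega_t)$ converge to $\operatorname{tr}(H^{-1}H)=k$. Summation by parts gives
$$\sum_{t\le T}\delta_t=\Big(\frac{(\eta-1)k}{2\eta}+o(1)\Big)\ln T.$$
Together with (14) and Lemma 1, this proves the theorem.

### 6.7 PROOF OF THEOREM 4

By Lemma 1, (2) and (3), it suffices to show that $\sum_t\Delta_t\le C\ln^dr\,\ln T$.

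The distribution $P_{t-1}$ is now log-concave. We use a standard consequence of Borell's lemma [1]: under a log-concave probability distribution, every affine function $f$ satisfies $\|f\|_{L^p}\le C\|f\|_{L^1}$, with $C$ depending only on $p$.

Fix $t$. For $s\le t$, let $X_s(\gamma):=(\gamma\cdot\omega_s)/(\gamma_t\cdot\omega_s)$. Under $P_{t-1}$ this function has mean 1; call its variance $\sigma_s^2$. The moment inequality gives $\sigma_s\le\|X_s\|_{L^2}\le C$ and $E|X_s-1|^p\le C\sigma_s^p$. Since $X_t=Y_t$ and
$$y^p\le1+p(y-1)+C\big((y-1)^2+|y-1|^p\big)\qquad(y\ge0),$$
we have $\Delta_t\le C\sigma_t^2$.

For independent $a,b$ with distribution $P_{t-1}$,
$$\sigma_s\le CE|X_s-1|\le CE|X_s(a)-X_s(b)|\le CE\big[|z_s|(X_s(a)+X_s(b))\big]\le C(Ez_s^2)^{1/2}.$$
Lemma 5 applies to all pairs with $\epsilon=1$, so $\sum_{s\le t}\sigma_s^2\le C$.

Let $u$ be the rounding of the vector with entries $\max(\gamma_t[i],1/r)$. Since $\gamma_t\cdot\omega_s\ge1/r$,
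$$\tfrac12\,\gamma_t\cdot\omega_s\le u\cdot\omega_s\le(N+1)\,\gamma_t\cdot\omega_s.$$
Apply Lemma 4 to the vectors $\omega_s/(u\cdot\omega_s)$, $s\le T$, with $v=\gamma-\gamma_t$, and integrate with respect to $P_{t-1}$. This gives
$$\sigma_t^2\le C\tau_t(u)\Big(1+\sum_{s\le t}\sigma_s^2\Big)\le C\tau_t(u).$$
By (R) there are at most $C\ln^dr$ possible vectors $u$. For each of them $\sum_t\tau_t(u)\le C\ln T$, because $r\le T$. Summing over $t$ and $u$ completes the proof.

## References

[1] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.

[2] T. Cover. Universal portfolios. *Math. Finance*, 1:1–29, 1991.

[3] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inform. Theory*, 42:348–363, 1996.

[4] S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *J. Mach. Learn. Res.*, 15:1281–1316, 2014.

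[5] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[6] D. P. Helmbold, R. E. Schapire, Y. Singer, and M. K. Warmuth. On-line portfolio selection using multiplicative updates. *Math. Finance*, 8:325–347, 1998.

[7] R. Jézéquel, D. M. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

[8] V. Jouanne, M. L. Santoni, and M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.

[9] F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.*, 361:262–269, 2010.

[10] Y. McLatchie, E. Fong, D. T. Frazier, and J. Knoblauch. Predictive performance of power posteriors. arXiv:2408.08806, 2024.

[11] E. Ordentlich and T. Cover. The cost of achieving the best portfolio in hindsight. *Math. Oper. Res.*, 23:960–982, 1998.

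[12] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems 26*, 2013.

[13] T. van Erven, D. van der Hoeven, W. Kotłowski, and W. Koolen. Open problem: Fast and optimal online portfolio selection. In *Proceedings of the 33rd Conference on Learning Theory*, pages 3864–3869, 2020.

[14] V. Vovk. Aggregating strategies. In *Proceedings of the 3rd Annual Workshop on Computational Learning Theory*, pages 371–383, 1990.

[15] V. Vovk and C. Watkins. Universal portfolio selection. In *Proceedings of the 11th Annual Conference on Computational Learning Theory*, pages 12–23, 1998.

[16] J. Zimmert, N. Agarwal, and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. In *Proceedings of the 35th Conference on Learning Theory*, 2022. arXiv:2202.02765.
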